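\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}

\begin{document}
\sloppy

\title{When Do the Means Determine the Stability of an Adaptive Polling System?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cyclic polling systems with any number of queues, limited service and independent i.i.d.\ primitives, in which the server saves time by skipping queues. Each queue has its own finite-state skipping rule, driven by the numbers served there and reset by a long run of empty or of full visits. A queue that keeps having full visits is not skipped. We prove that the means determine stability along a ray of arrival rates if and only if the rule at every non-bottleneck queue solves an explicit system of linear equations. In that case we find the exact stability region. Otherwise, a stable and a transient system can share all moments of all primitives. We then turn to the three-queue model of Chernova, Foss and Kim, who conjectured that every point in the gap between their stability and instability conditions carries both a stable and an unstable system. We prove that a stable system always exists, and that on a non-empty open part of the gap there is no unstable one.
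\end{abstract}

\section{Introduction}\label{s1}

When a server visits several queues in a fixed cyclic order and serves a limited number of customers at each visit, stability is decided by one inequality between first moments; see Georgiadis and Szpankowski (1992); Fricker and Ja\"\i bi (1994); Down (1998). Conditions of this kind are the natural output of the fluid limit approach of Rybko and Stolyar (1992) and Dai (1995). They need not describe the stability region of more complicated models. See Bramson (1999); Foss and Kovalevskii (1999); and especially Dai et al.\ (2004), where a network changes its stability when its distributions are changed and their means are kept.

Vishnevsky and Semenova (2008) considered a server that skips, for one cycle, a queue which it has found empty. Chernova, Foss and Kim (2012) analysed a system of three queues in which this rule is applied to the second queue. They found the stability region when the service limit of that queue is one. (For other 1-limited models whose routing reacts to an empty queue, see Fayolle and Lasgouttes (1995).) For larger limits they obtained stability and instability conditions separated by a gap, and made two conjectures. The first, supported by simulation, is that no finite number of moments determines the stability region. The second is that the gap cannot be narrowed using the means: each of its points should carry both a stable and an unstable system. Chernova, Foss and Kim (2013) then solved a different, two-queue model, whose stability condition contains a value of the Laplace transform of a service time.

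These works concern individual models. In this paper we ask which adaptive rules have a stability region determined by the means, and we answer the question for a whole class. The number of queues is arbitrary, and each queue has a finite-state, possibly randomised, skipping rule. The class includes all rules that choose a bounded number of skipped cycles from the numbers served in the last $m$ visits to the queue, and that do not skip after $m$ full visits.

There are exactly two possibilities. If the rule at every non-bottleneck queue obeys a linear conservation law, then one explicit inequality between the means is necessary and sufficient for stability. If one of these rules does not, then even the complete moment sequences of the primitives fail to decide stability. This proves a strong form of the first conjecture. It also shows that truncated exponential back-off is sensitive to distributions for every service limit, including one, whereas a simple randomisation of the three-queue rule is insensitive.

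The main difficulty is to show that every failure of the conservation law can be detected by i.i.d.\ input. Such input cannot be made to produce a prescribed pattern of visits, since all orderings of a given set of interarrival times are equally likely, and the effects of different orderings may cancel. We exclude complete cancellation by examining the points where a piecewise linear function is not differentiable.

We also settle the second conjecture. Its stable half is true. Its unstable half is true in the interior of the gap when the two non-adaptive queues need the same frequency of visits, but is false in general. The reason is that independence of the input streams gives an inequality which is absent from the fluid model.

Section \ref{s2} contains the model and the main results. Section \ref{s3} develops the fluid criteria and treats the insensitive case. Section \ref{s4} contains the combinatorial argument, and Section \ref{s5} uses it to construct systems with equal moments. Section \ref{s6} deals with the gap.

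\section{Model description and main results}\label{s2}

There are $N\ge2$ infinite-buffer FIFO queues and one server. In each cycle the server passes the queues $1,\ldots,N$ in order and then makes a \emph{return} walk. It either visits or skips each queue.
\begin{itemize}
\item If it visits queue $i$, it makes an \emph{approach} walk, serves until the queue is empty or $l_i\ge1$ customers have been served, and makes an \emph{exit} walk. The visit, by which we mean the part between the two walks, is \emph{full} if $l_i$ customers are served and \emph{empty} if none is.
\item If it skips queue $i$, it makes a \emph{bypass} walk.
\end{itemize}
Services and walks are called \emph{activities}. A customer who arrives at the instant of a decision of the server is counted as present.

\medskip\noindent{\bf Skipping rules:}
We omit the index of the queue. A \emph{rule} consists of a finite set of states, a transition map $(z,k)\mapsto z\cdot k$ for $0\le k\le l$, and, for each state $z$, a finitely supported distribution on $\{1,2,\ldots\}$ with mean $g(z)$. After a visit with $k$ services the state changes from $z$ to $z\cdot k$, and a \emph{delay} $d$ is drawn independently from the distribution of the new state. The queue is then skipped $d-1$ times before its next visit.

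We extend the transition map to words, and write $k^m$ for the letter $k$ repeated $m$ times. Throughout the paper we assume that there are $m\ge1$ and states $e,f$ such that
\begin{equation}\label{reset}
z\cdot0^m=e\ \text{ and }\ z\cdot l^m=f\ \text{ for all }z,\qquad g(f)=1,
\end{equation}
and that every state can be reached from $e$. Note that $e\cdot0=e$ and $f\cdot l=f$. Put $\alpha=g(e)$, and define the \emph{defect} of a visit by
\[
\varphi(z,k)=g(z\cdot k)-\alpha+(\alpha-1)\frac kl .
\]
In particular, $\varphi(e,0)=\varphi(f,l)=0$.

\begin{definition}
A rule is \emph{conservative} if there is a real function $H$ on its states such that $\varphi(z,k)=H(z\cdot k)-H(z)$ for all $z$ and $k$.
\end{definition}

Under a conservative rule, the sum of the mean delays is a linear function of the numbers of visits and services, up to a bounded error.

\medskip\noindent{\bf Stochastic assumptions:}
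The interarrival, service, approach, exit and bypass times of the queues, and the return times, form mutually independent i.i.d.\ sequences with finite means. Interarrival times are positive, and their distributions are spread-out and have unbounded support. Queue $i$ has arrival rate $\lambda_i>0$ and mean service time $1/\mu_i>0$. The mean return time is positive. The other walking times may vanish.

Let $\zeta^*$ be the mean return time plus the sum of the mean bypass times. Let $\delta_i$ be the mean approach time plus the mean exit time minus the mean bypass time of queue $i$. We assume that $\delta_i>0$ unless $g_i\equiv1$, so that skipping saves time. If $g_i\equiv 1$, we take the bypass time to be zero. Put
\[
\rho_i=\frac{\lambda_i}{\mu_i},\qquad \rho=\sum_i\rho_i,\qquad a_i=\frac{\lambda_i}{l_i},\qquad a=\max_i a_i .
\]
Queue $i$ is a \emph{bottleneck} if $a_i=a$. The \emph{nominal load} is
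\begin{equation}\label{load}
L=\rho+a\zeta^*+\sum_{i=1}^N\delta_i\Big(a_i+\frac{a-a_i}{\alpha_i}\Big).
\end{equation}
It is homogeneous of degree one in $\lambda=(\lambda_1,\ldots,\lambda_N)$.

\medskip\noindent{\bf The Markov process:}
The state $X(t)$ consists of the vector $Q(t)$ of queue lengths, the remaining interarrival times, the remaining time of the current activity, and a finite component. The latter records the position of the server, the number served in the current visit, the states of the rules and the remaining delays. Let $|x|$ be the sum of the queue lengths and remaining times in a state $x$.

We call the system \emph{stable} if, for some $K$, the time $\inf\{t\ge1:|X(t)|\le K\}$ has a finite mean from every initial state $x$, and this mean is bounded over $|x|\le K$. Otherwise it is \emph{unstable}. It is \emph{transient} if $|Q(t)|\to\infty$ a.s.\ from every initial state. When bounded sets are petite, stability implies positive Harris recurrence; this is the argument of Dai (1995), which Chernova, Foss and Kim (2012) apply to their model. We work with return times because deterministic delays can make the general process reducible.

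\begin{theorem}\label{t1}
Suppose that every queue with $a_i<a$ has a conservative rule. Then the system is stable if and only if $L<1$, and it is transient if $L>1$.
\end{theorem}

\begin{theorem}\label{t2}
Fix the limits, the rules, the mean service and walking times, and $\lambda$. Suppose that some queue with $a_i<a$ has a rule that is not conservative. Then there are numbers $s$ arbitrarily close to $1/L$, and for each of them two systems with these data and arrival rates $s\lambda$, such that
\begin{enumerate}
\item[(i)] one system is stable and the other is transient;
\item[(ii)] they differ only in the distribution of one walking time;
\item[(iii)] all moments of all primitives are finite and are the same in both systems.
\end{enumerate}
All primitives with positive means can be taken absolutely continuous.
\end{theorem}

The two theorems give the following classification.

\begin{corollary}\label{c1}
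Fix the limits, the rules, the mean service and walking times, and $\lambda$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $s>0$, stability at arrival rates $s\lambda$ does not depend on the distributions.
\item[(ii)] For every $s>0$, among systems with arrival rates $s\lambda$ and with all moments finite, stability is determined by the moment sequences.
\item[(iii)] Every non-bottleneck queue has a conservative rule.
\end{enumerate}
In particular, the means determine stability for all arrival rates if and only if all the rules are conservative.
\end{corollary}

The criterion is easy to apply. A \emph{back-off} rule is one whose state is the number of empty visits since the last non-empty one, truncated at $m$.

\begin{corollary}\label{c2}
\begin{enumerate}
\item[(i)] A rule whose state is the number $k$ served in the last visit is conservative if and only if $g(k)=1+(\alpha-1)(1-k/l)$ for all $k$.
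\item[(ii)] A back-off rule is conservative if and only if either it never skips, or $l=1$ and $g(1)=\cdots=g(m)$.
\item[(iii)] A rule with deterministic delays can be conservative only if $l$ divides $\alpha-1$.
\end{enumerate}
\end{corollary}

\medskip\noindent{\bf The three-queue model:}
In Chernova, Foss and Kim (2012), $N=3$ and queues 1 and 3 are never skipped. Queue 2 has delay 2 after an empty visit and delay 1 otherwise. Its approach, exit and bypass walks are $1\to2$, $2\to3$ and $1\to3$, the return walk is $3\to1$, and there are no other walks. Write $\delta=\delta_2$ and $\zeta=\zeta^*+\delta$. Their theorems say that the system is unstable if $L\ge1$ and stable if $L^+<1$, where
\[
L=\rho+a\frac{\zeta+\zeta^*}2+\frac{a_2\delta}2,\qquad
L^+=\rho+\min\Big(a\frac{\zeta+\zeta^*}2+\frac{\lambda_2\delta}2,\ a\zeta\Big).
\]
Thus the gap is $L<1\le L^+$. If $l_2\ge2$ and $a_2<a$, Theorem \ref{t2} applies by Corollary \ref{c2}, and proves their conjecture on moments. The next theorem concerns their conjecture on the gap.

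\begin{theorem}\label{t3}
Fix the limits and all the means in the three-queue model.
\begin{enumerate}
\item[(i)] If $L<1$, then some system with these means is stable.
\item[(ii)] Every system with these means is stable if, for $j=1$ or $j=3$,
\begin{equation}\label{new}
L+\frac\delta2\Big(1-\frac1{l_2}\Big)\big(\lambda_2(1-\rho_j)+2\lambda_j\big)<1 .
\end{equation}
\item[(iii)] If $a_1=a_3$ and $L<1<L^+$, then some system with these means is unstable.
\end{enumerate}
\end{theorem}

For example, let $(l_1,l_2,l_3)=(1,2,1)$, $\lambda=(1,1,0.01)$, $(\rho_1,\rho_2,\rho_3)=(0.01,0.01,0.5)$, $\zeta=0.5$ and $\zeta^*=0.1$. Then $L=0.92$ and $L^+=1.02$, while the left side of (\ref{new}) with $j=3$ is $0.972$. So the gap conjecture fails on a neighbourhood of this point.

Suppose now that queue 2 is instead skipped once with probability $1-k/l_2$ after a visit with $k$ services. This rule is conservative with $\alpha=2$, so its stability region is $\{L<1\}$ for all distributions. By Theorem \ref{t3}(i), this is the union, over all distributions, of the stability regions of the original rule.

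\section{Fluid limits, (in)stability criteria and proof of Theorem \ref{t1}}\label{s3}

We use the following processes, all counted over $[0,t]$:
\begin{itemize}
\item $C(t)$, the number of completed cycles;
\item $D_i(t)$, $V_i(t)$ and $F_i(t)$, the numbers of completed services, visits and non-full visits at queue $i$;
\item $B_i(t)$, the number of arrivals that find queue $i$ empty;
\item $Y_i(t)$, the sum of the defects of the visits to queue $i$.
\end{itemize}
Scale time and space in these processes and in $Q$ by $r\to\infty$. A \emph{fluid limit} is a weak limit point on $[1,\infty)$, for initial states with $|x|\le r$. The initial remaining times have then expired by the scaled time 1. A \emph{fluid limit with fixed initial state} is a limit point on $[0,\infty)$ along one sample path. Limits are marked by bars.

Up to additive constants, the increments of these processes are bounded by multiples of the increments of $C$ and of the arrival processes. Those of $C$ are controlled by the renewal process of the return times. Hence limit points exist and are Lipschitz continuous. Unless stated otherwise, relations between their derivatives hold a.s., for almost all $t$, and for both kinds of limit. We derive them from pathwise inequalities and from laws of large numbers for i.i.d.\ sequences and for martingales whose variance grows at most linearly. The letter $K$ denotes finite constants.

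\begin{lemma}\label{fluid}
Fluid limits satisfy $\bar Q_i'=\lambda_i-\bar D_i'$ and
\begin{gather}
\sum_i\bar D_i'/\mu_i+\zeta^*\bar C'+\sum_i\delta_i\bar V_i'=1;\label{time}\\
0\le\bar D_i'/l_i\le\bar V_i'\le\bar C',\qquad \bar D_i'=l_i\bar C'\ \text{ if }\bar Q_i>0;\label{order}\\
\bar C'=\alpha_i\bar V_i'-(\alpha_i-1)\bar D_i'/l_i+\bar Y_i';\label{delay}\\
|\bar Y_i'|\le K\bar B_i',\qquad \bar C'-\bar D_i'/l_i\le K\bar F_i'.\label{bounds}
\end{gather}
Here $K$ depends only on the rule. For a conservative rule, $\bar Y_i'=0$.
\end{lemma}

\begin{proof}
Equation (\ref{time}) adds up the times spent on the different activities. The inequalities in (\ref{order}) hold because a cycle contains at most one visit to queue $i$. Where $\bar Q_i>0$, all visits are full, so by (\ref{reset}) all but the first $m$ have delay 1.

The sum of the delays of queue $i$ differs from $C$ by a bounded amount. It differs from the sum of their conditional means by a martingale with bounded increments. This gives (\ref{delay}).

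Between two successive arrivals that find queue $i$ empty, the numbers served form a word $l^bk\,0^c$. At most $2m+1$ of these visits have a non-zero defect, which gives the first bound in (\ref{bounds}). For the second, a visit with delay $d$ and $k$ services contributes $d-k/l$ to $C-D_i/l_i$. This is bounded, and it is zero if the last $m$ visits, including the present one, were full.

Finally, under a conservative rule the defects telescope, so $Y_i$ is bounded.
\end{proof}

Eliminating $\bar V_i'$ from (\ref{time}) by (\ref{delay}), we obtain
\begin{equation}\label{balance}
\sum_iw_i\bar D_i'+\kappa\bar C'=1+\sum_i\frac{\delta_i}{\alpha_i}\bar Y_i',\qquad
L=\sum_iw_i\lambda_i+\kappa a,
\end{equation}
where
\[
w_i=\frac1{\mu_i}+\frac{\delta_i(\alpha_i-1)}{\alpha_il_i},\qquad
\kappa=\zeta^*+\sum_i\frac{\delta_i}{\alpha_i}.
\]

Part (i) of the next lemma follows Dai (1995). The use of non-full visits on the boundary in part (ii) follows the idea of Dai et al.\ (2007), as used by Chernova, Foss and Kim (2012).

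\begin{lemma}\label{criteria}
Let $u_0,\ldots,u_N>0$ and $\Lambda=\sum_{i\ge1}u_i\lambda_i+u_0a$.
\begin{enumerate}
\item[(i)] If fluid limits satisfy $\sum_iu_i\bar D_i'+u_0\bar C'\ge b$, and $\Lambda<b$, then the system is stable.
\item[(ii)] If fluid limits with fixed initial state satisfy $\sum_iu_i\bar D_i'+u_0\bar C'\le b$, then the system is transient when $\Lambda>b$ and unstable when $\Lambda\ge b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W=\sum_iu_i\bar Q_i+u_0\max_i(\bar Q_i/l_i)$. At almost every $t$ with $W(t)>0$, the derivative of the maximum is $a_j-\bar C'$ for a maximising index $j$, by (\ref{order}). Hence $W'\le\Lambda-b<0$. Since $W(1)$ is bounded by a constant, there is a constant $T>1$ with $\bar Q(T)=0$ for all fluid limits.

The scaled queue lengths are uniformly integrable, being dominated by scaled renewal counts plus one. The remaining times at $T|x|$ are bounded by the largest primitives begun by then, and these have mean $o(|x|)$. Therefore $\E_x|X(T|x|)|\le|x|/2$ for $|x|>K$. Iterating this inequality shows that the mean time to reach $\{|x|\le K\}$ is at most $2T|x|$. As $\E_x|X(1)|-|x|$ is bounded above, the system is stable.

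(ii) Let $j$ be a bottleneck. Since $l_jC-D_j\ge F_j-O(1)$, the hypothesis gives, a.s.,
\begin{equation}\label{growth}
\sum_iu_iQ_i(t)+u_0Q_j(t)/l_j\ge(\Lambda-b)t+u_0F_j(t)/l_j-o(t).
\end{equation}
This proves transience if $\Lambda>b$.

Let $\Lambda=b$, and suppose that the system is stable, with the set $\{|x|\le K\}$. From this set, the time needed for $\lceil K\rceil+3$ visits to queue $j$ is at most $K$ plus the sum of a fixed number of service and walking times. Choose $T$ which exceeds this bound with probability at least $1/2$. Independently, with positive probability, the interarrival time following the first arrival to queue $j$ exceeds $T$. If both events occur, one of those visits is not full. Thus a non-full visit occurs within time $T$ with probability at least some $c>0$.

Let $t_n$ be successive return times to the set, chosen at least $T$ apart. Then $\E t_n=O(n)$, so $\liminf t_n/n<\infty$ a.s.\ by Fatou's lemma. The martingale law of large numbers gives $\liminf F_j(t_n)/n\ge c$. This contradicts (\ref{growth}), whose left side is bounded at the times $t_n$.
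\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For each non-bottleneck queue, eliminate $\bar V_i'$ from (\ref{time}) using (\ref{delay}) with $\bar Y_i'=0$. Replacing the remaining $\bar V_i'$ by $\bar C'$ gives the inequality in Lemma \ref{criteria}(i). Replacing them by $\bar D_i'/l_i$ gives the inequality in Lemma \ref{criteria}(ii). In both cases $b=1$, and $\Lambda=L$ because $a_i=a$ for these queues.
\end{proof}

\section{Detecting a non-conservative rule by i.i.d.\ input}\label{s4}

In this section we fix one rule. For a word $w$ over $\{0,\ldots,l\}$, let $\Phi(w)$ be the sum of the defects when the rule starts in $e$ and reads $w0^m$. Leading and trailing zeros do not affect $\Phi$. By (\ref{reset}),
\begin{equation}\label{split}
\begin{split}
\Phi(w0^mw')&=\Phi(w)+\Phi(w'),\\
\Phi(wl^mw')&=\Phi(wl^m)+\Phi(l^mw')-\Phi(l^m).
\end{split}
\end{equation}
The following is the elementary finite-state case of the coboundary criterion of Liv\v sic (1971).

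\begin{lemma}\label{livsic}
A rule is conservative if and only if $\Phi\equiv0$.
\end{lemma}

\begin{proof}
For a conservative rule the defects sum to zero along every closed path. Conversely, let $\Phi\equiv0$, and let $H(z)$ be the sum of the defects along a path from $e$ to $z$. It does not depend on the path, since it is minus the sum obtained by reading $0^m$ from $z$. Clearly $\varphi(z,k)=H(z\cdot k)-H(z)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
In (i), apply the zero-sum condition to the loops $k\cdot k=k$. In (ii), apply it to the closed paths $0^jk$ from state 0, with $0\le j\le m$ and $k\ge1$. This gives $\sum_{n=1}^j(g(n)-\alpha)=(\alpha-1)(1-k/l)$, which forces the stated conditions. In both cases those conditions give $\varphi\equiv0$. In (iii), $\Phi(1)-(\alpha-1)/l$ is an integer.
\end{proof}

Consider a \emph{slotted queue}, which is visited at every integer time. Customers $0,\ldots,n$ have integer \emph{slots} $y_0,\ldots,y_n$, not necessarily increasing. They are served in the order of their indices, at most $l$ per visit. Subject to this, customer $j$ is served at the earliest time that is not less than $y_j$. Let $\Psi(y_0,\ldots,y_n)$ be the value of $\Phi$ on the resulting word of numbers served.

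The function $\Psi$ is unchanged if all slots are shifted by the same integer, or if each $y_j$ is replaced by $\max_{k\le j}y_k$. Also $|\Psi|\le K(n+1)$, since a non-zero defect occurs only at a non-empty visit or within $m$ visits after one. For $t\in\mathbb R^n$, put
\begin{equation}\label{psi}
\psi_n(t)=\int_0^1\Psi\big(\lceil u\rceil,\lceil u+t_1\rceil,\ldots,\lceil u+t_1+\cdots+t_n\rceil\big)\,du .
\end{equation}
This function is bounded and, by dominated convergence, continuous. We call $t_1,\ldots,t_n$ \emph{steps}. In Section \ref{s5} a step will be an interarrival time minus a service time, so it may have either sign.

\begin{proposition}\label{detect}
If the rule is not conservative, then there are $n\ge0$ and i.i.d.\ real random variables $T_1,T_2,\ldots$, with compact support and bounded density, such that $\E\psi_n(T_1,\ldots,T_n)\ne0$.
\end{proposition}

\begin{proof}
By continuity it suffices to find a finitely supported distribution and then smooth it. Suppose that there is none. For the distribution with masses $p_1,\ldots,p_n$ at $t_1,\ldots,t_n$, the expectation is a homogeneous polynomial in the masses. It vanishes on the simplex, and hence identically. Its coefficient of $p_1\cdots p_n$ gives
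\begin{equation}\label{sym}
\sum_\pi\psi_n(t_{\pi(1)},\ldots,t_{\pi(n)})=0\qquad\text{for all }n\ge0,\ t\in\mathbb R^n,
\end{equation}
where $\pi$ runs over all permutations. We obtain a contradiction in four steps.

\medskip\noindent{\it Step 1. A minimal configuration.}
A \emph{configuration} $(q;y_1,\ldots,y_n)$ consists of $q\ge lm$ customers in slot 0, followed by $n$ customers with slots $0\le y_1\le\cdots\le y_n$. Its word begins with $l^m$.

Taking all steps negative in (\ref{sym}) shows that $\Psi=0$ whenever all customers have the same slot. In particular, $\Phi(l^m)=0$. By Lemma \ref{livsic} there is a word with $\Phi(w)\ne0$. The word $l^m0^mw$ is produced by a configuration, and by (\ref{split}) that configuration has $\Psi\ne0$.

Among the configurations with $\Psi\ne0$, choose one with minimal $n$ and, subject to this, minimal $\sum_jy_j$. Let $\Psi_*\ne0$ be its value. Then $n\ge1$. Also $y_1\ge1$, since otherwise we could increase $q$ and decrease $n$. So the configuration consists of batches of sizes $b_0=q,b_1,\ldots,b_r$ in slots $0=v_0<v_1<\cdots<v_r$, with $r\ge1$. Put $d_1=v_1-1$ and $d_j=v_j-v_{j-1}$ for $j\ge2$.

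\medskip\noindent{\it Step 2. Mixed differences.}
Let $\tau$ be a permutation of $\{1,\ldots,r\}$, and let $\omega\in\{0,1\}^{r+1}$. Denote by $\Psi_\tau(\omega)$ the value of $\Psi$ for successive batches of sizes
\[
b_{\tau(1)-1},\ \ldots,\ b_{\tau(r)-1},\ b_r,
\]
where the batch in position $j=0,\ldots,r$ has slot $d_{\tau(1)}+\cdots+d_{\tau(j)}+\omega_j$. Put $c(\tau)=\sum_\omega(-1)^{r+1-|\omega|}\Psi_\tau(\omega)$. We claim that
\begin{equation}\label{ctau}
c(\mathrm{id})=-\Psi_*,\qquad c(\tau)=0\ \text{ if }\tau(1)\ne1 .
\end{equation}

For $\tau=\mathrm{id}$, the vector $\omega=(0,1,\ldots,1)$ gives the minimal configuration. For any other $\omega$, subtract $\omega_0$ from the slots and take running maxima. We get a configuration in which batch $j$ has slot at most $v_j$, with strict inequality for some $j\ge1$. Its value is zero by minimality. This proves the first assertion.

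If $\tau(1)\ne1$, the batch of size $b_0$ is neither first nor last. Cut the word just before the first visit that serves a customer of this batch. The part $w$ before the cut does not depend on $\omega_r$. The part after the cut is the word of a configuration whose initial batch consists of these $b_0$ customers and any earlier ones still waiting. Fewer than $n$ customers follow this initial batch, so that configuration has value zero. By (\ref{split}), $\Psi_\tau(\omega)=\Phi(wl^m)$. This does not depend on $\omega_r$, and hence $c(\tau)=0$.

\medskip\noindent{\it Step 3. A choice of steps.}
For $j=1,\ldots,r$, form a \emph{block} of $b_{j-1}-1$ negative steps and one \emph{closing} step, with total sum $d_j$. Take also $b_r-1$ negative steps belonging to no block. Choose all the negative steps so that they and the number 1 are linearly independent over $\mathbb Q$. Then a set of steps has an integer sum if and only if it is a union of blocks. Now add a small number $\varepsilon_j$ to the closing step of block $j$, and apply (\ref{sym}) to these $q+n-1$ steps.

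Fix an ordering $\pi$. Write its partial sums as $x_k+\xi_k$, $k\ge0$, where $x_k$ is the unperturbed sum and $\xi_k$ is the sum of the perturbations. Divide the indices into classes according to $x_k$ modulo 1. For a class $J$, choose $u_J$ so that $u_J+x_k$ is an integer for $k\in J$.

The integrand in (\ref{psi}) is 1-periodic in $u$. Fix a small $\gamma>0$ and let $\sum_j|\varepsilon_j|<\gamma$. Outside the $\gamma$-neighbourhoods of the points $u_J$ modulo 1, the integrand does not depend on $\varepsilon$. At $u=u_J+v$ with $|v|<\gamma$, the slot of customer $k$ is
\[
u_J+x_k+\mathbf 1\{v+\xi_k>0\}\ \text{ if }k\in J,\qquad \lceil u_J+x_k\rceil\ \text{ if }k\notin J .
\]
Expand the integrand as a multilinear polynomial in these indicators. The product over a non-empty set $S\subset J$ has integral $\gamma+\min_{k\in S}\xi_k$. Therefore (\ref{sym}) becomes
\begin{equation}\label{mins}
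\sum_\pi\sum_Sc_{\pi,S}\min_{k\in S}\xi_k=\text{const}
\end{equation}
for all small $\varepsilon$, where $S$ runs over the non-empty subsets of the classes.

The steps between two successive elements of $S$ form a non-empty union of blocks. Hence $|S|\le r+1$. Suppose that $|S|=r+1$. Then $S$ is a whole class $J$, the blocks follow one another in some order $\tau$, and $c_{\pi,S}$ is the mixed difference of the integrand in all its $r+1$ indicators.

If some $k\in S$ is reached by one of the negative steps, then $k-1\notin J$ and $u_J+x_k+1\le\lceil u_J+x_{k-1}\rceil$. The indicator of $k$ then has no effect on the running maxima, and $c_{\pi,S}=0$. In the remaining orderings, each block ends with its closing step, and the steps outside the blocks come last. After taking running maxima, each customer reached by a negative step has the slot of its predecessor. So $c_{\pi,S}=c(\tau)$. Each $\tau$ arises from the same positive number of such orderings.

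\medskip\noindent{\it Step 4. Isolating $c(\mathrm{id})$.}
For $j\ge2$, put $\varepsilon_j=\gamma'3^js_j$, where $s_j=\pm1$ and $\gamma'>0$ is small. At $\varepsilon_1=0$, a sum $\sum_{j\in U}\varepsilon_j$ over a non-empty set $U\ne\{1\}$ is non-zero and has sign $s_{\max U}$.

Consider the jump, at $\varepsilon_1=0$, of the derivative of $\min_{k\in S}\xi_k$ in $\varepsilon_1$. It is zero unless two successive elements of $S$ are separated by block 1 alone. In that case it is minus the indicator that this pair attains the minimum. This indicator is a product of $|S|-2$ factors, one for each other element of $S$, and each factor depends on a single sign.

Multiply the jump by $s_2\cdots s_r$ and sum over all choices of signs. (If $r=1$, just take the jump.) A term with $|S|\le r$ gives zero, because at least one sign does not occur in it. By (\ref{ctau}), among the terms with $|S|=r+1$ we need only consider those with $\tau(1)=1$. Their indicators are
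\[
\prod_{j=2}^r\mathbf 1\{s_{\max(\tau(2),\ldots,\tau(j))}=1\}.
\]
Such a product involves all the signs only if $\tau=\mathrm{id}$, and then its weighted sum is 1. Applying this operation to (\ref{mins}) gives $c(\mathrm{id})=0$, contrary to (\ref{ctau}).
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s5}

For small $\eta>0$, we say that a distribution is \emph{$\eta$-close to $x$} if it gives probability at least $1-\eta$ to $[x+\eta^2,x+2\eta^2]$. Values in this interval are called \emph{typical}. A walking time with mean zero is always regarded as typical. The first lemma uses the classical flexibility of the moments of signed measures; compare Boas (1939).

\begin{lemma}\label{moments}
Let $0<h<b$. For all small $\eta$ there are two absolutely continuous distributions on $(0,\infty)$, with mean $b$ and with the same finite moments of all orders, that are $\eta$-close to $h$ and to $0$ respectively.
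\end{lemma}

\begin{proof}
Write $[x]$ for the unit mass at $x$. The signed measure
\[
\Delta_k=\frac1{k!\,M_k^k}\sum_{j=0}^k(-1)^{k-j}\binom kj[jM_k]
\]
has zero moments of orders less than $k$, and its $k$th moment is 1. Its absolute moments of orders less than $k$ tend to zero as $M_k\to\infty$. For $k=1,2,\ldots$, first choose $c_k$ so that $\sum_{j\le k}c_j\Delta_j$ has $k$th moment $h^k$. Then choose $M_k$ so that $\int(1+x)^{k-1}\,d|c_k\Delta_k|\le2^{-k}\eta$.

The measure $\chi=\sum_kc_k\Delta_k$ has finite absolute moments, and it has the same moments as $[h]-[0]$. Its total variation is at most $\eta$, and $\int x\,d|\chi|\le h+\eta$. Hence the positive measures $(1-\eta)([h]+\chi^-)$ and $(1-\eta)([0]+\chi^+)$ have equal moments. Their mass is less than 1 and their first moment is less than $b-3\eta^2/2$. Add the same atom to both, to bring these quantities to 1 and $b-3\eta^2/2$. Finally, convolve both with the uniform distribution on $[\eta^2,2\eta^2]$.
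\end{proof}

\begin{lemma}\label{bursts}
Suppose that an interarrival time of queue $k$ is at most $\eta^3$ with probability at least $1-\eta$, and that a return time is at least $\eta^2$ with probability at least $1-\eta$. Then $|\bar Y_k'|\le K\eta$, where $K$ depends only on the rule and the means.
\end{lemma}

\begin{proof}
Divide the arrivals into bursts, separated by the interarrival times exceeding $\eta^3$. Per unit of time there are at most $\lambda_k\eta$ bursts, of total duration at most $\lambda_k\eta^3$. Two arrivals that find the queue empty are separated by a visit, and two visits are separated by a return walk. So the number of such arrivals in a burst of duration $d$ is at most $2+d/\eta^2$, plus the number of return walks shorter than $\eta^2$ within the burst. Hence $\bar B_k'\le3\lambda_k\eta+\eta\bar C'$. Now use (\ref{bounds}) and $\bar C'\le1/\zeta^*$.
\end{proof}

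\medskip\noindent{\bf The two systems:}
Let $i$ be the queue in Theorem \ref{t2}. Rescale $\lambda$ so that $L=1$, and consider arrival rates $s\lambda$ with $1/2\le s\le2$. Take $T_1,T_2,\ldots$ from Proposition \ref{detect}, applied to the rule of queue $i$. The power series
\[
\theta=(1-p)\sum_{n\ge0}p^n\,\E\psi_n(T_1,\ldots,T_n)
\]
converges for $|p|<1$ and is not identically zero. Fix $p\in(0,1)$ with $\theta\ne0$, and let $\varsigma$ be the sign of $\theta$. Fix $\sigma>0$ and an integer $\sigma_1$ with $1\le\sigma+T_1\le\sigma_1$ a.s.

A rule that never skips is conservative, so $\delta_i>0$. Hence the approach or the exit walk of queue $i$ has a positive mean. Choose one that does, and call it the \emph{marked} walk. For small $h>0$, and $\eta$ small in terms of $h$, we specify the distributions as follows.
\begin{itemize}
\item An interarrival time of queue $i$ is \emph{short} with probability $p$, and is then distributed as $h(\sigma+T_1)$. Otherwise it is \emph{long}, and is exponential with a rate $\nu$ chosen to make the arrival rate $s\lambda_i$. As $h\to0$, $\nu\to(1-p)s\lambda_i$ uniformly in $s$.
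\item An interarrival time of any other queue is uniform on $(0,\eta^3)$ with probability $1-\eta$, and exponential otherwise.
\item The marked walk has one of the two distributions of Lemma \ref{moments}. It is $\eta$-close to $h$ in \emph{System I} and to 0 in \emph{System II}.
\item The service time of queue $i$ is $\eta$-close to $\sigma h$. All remaining activities with positive means are $\eta$-close to 0. Each of these times is uniform on its typical interval with probability $1-\eta$, and exponential otherwise.
\end{itemize}
The exponential components are chosen to give the prescribed means. Assertions (ii) and (iii) of Theorem \ref{t2}, and absolute continuity, now hold. By Lemma \ref{bursts}, $|\bar Y_k'|\le K\eta$ in both systems for all $k\ne i$.

\begin{lemma}\label{sys2}
In System II, $|\bar Y_i'|\le K\eta$, with $K$ independent of $\eta$.
\end{lemma}

\begin{proof}
An arrival that finds queue $i$ empty occurs during an activity other than a service at $i$, and each activity contains at most one such arrival. Atypical activities occur at rate $O(\eta)$. Typical activities other than services at $i$ occupy a fraction $O(\eta^2)$ of the time.

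The interarrival distribution of queue $i$ has a bounded density and an exponential tail, so its hazard rate is bounded, by a constant not depending on $\eta$. After the first arrival, this constant bounds the intensity of the arrival process in the filtration that does not reveal the remaining interarrival time. The number of arrivals during those typical activities is therefore at most a constant times their duration, plus a martingale whose variance grows at most linearly. So $\bar B_i'=O(\eta)$, and (\ref{bounds}) applies.
\end{proof}

\begin{lemma}\label{sys1}
There are $h>0$ and $c>0$ such that, for each $s\in[1/2,2]$ and all sufficiently small $\eta$, the fluid limits of System I satisfy
\[
\varsigma\bar Y_i'\ge c\,(\bar C'-\bar D_i'/l_i).
\]
\end{lemma}

\begin{proof}
All visits and arrivals in this proof are at queue $i$, and we consider only times after the first arrival. The \emph{past} includes the type of the current interarrival time, but not its remaining length if it is long. A \emph{rest} is an empty visit that takes place during a long interarrival time and leaves the rule in state $e$. An \emph{excursion} consists of the visits after a rest, up to and including the next rest if there is one. Let $F$ be its number of non-full visits and $Z$ its total defect.

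We compare System I with the \emph{ideal queue}. This has the same arrivals, service times $\sigma h$, and time $h$ between the end of a visit and the start of the next.

\medskip\noindent{\it Step 1. Uniform bounds.}
Between two visits the server makes one marked walk and a bounded number of other activities. If they are typical and $\eta$ is small, their total length lies in $[h,2h]$. Put $M=\sigma_1+m$, and take $h$ with $2h(M+\sigma)<1$.

At the end of a non-full visit the queue is empty. Given the past, with probability at least $(1-p)\exp(-\nu)$, one of two things happens: the current interarrival time is long and lasts for more than one further unit of time, or it is short and is followed by a long one exceeding 1. Independently, with probability at least $1/2$, the boundedly many primitives that the server could use up to the end of the next $M$ visits are all typical. If both events occur, the pending customer, if any, is served within $\sigma_1$ visits, and a rest occurs within $M$ visits. Repeating this argument gives
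\[
\Prob\big(F>(M+1)j\mid\text{past}\big)\le(1-c_0)^j,\qquad j\ge1,
\]
with $c_0>0$ independent of $s$ and of small $h$ and $\eta$. The same bound holds for the number of non-full visits from any stopping time to the next rest, and it also holds in the ideal queue.

A full visit preceded by $m$ full visits has zero defect. So the sum of the absolute defects in an excursion is at most $K(F+1)$. Thus $Z$ is well defined even for an infinite excursion, and $F$ and $Z$ have uniformly bounded conditional second moments.

\medskip\noindent{\it Step 2. The ideal queue.}
For small $h$ we have $2\lambda_ih(1+l_i\sigma)<l_i$. Then a run of full visits cannot last forever, and by Step 1 excursions are a.s.\ finite.

Start from a rest at time 0. If there is no arrival by time $h$, the next visit is a rest and $Z=0$. Otherwise the first arrival is at a time $hU$, where the distribution of $U$ tends to the uniform distribution on $(0,1)$ in total variation as $h\to0$. With probability $(1-p)p^n$, it is followed by exactly $n$ short interarrival times. Customer $j=0,\ldots,n$ of this cluster arrives at time
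\[
h(U+T_1+\cdots+T_j+j\sigma).
\]
If the server is ready to take this customer in its $v$th visit, the time is $h(v+j\sigma)$. The customer is then present if and only if $\lceil U+T_1+\cdots+T_j\rceil\le v$. So the cluster is served exactly as in the slotted queue.

With probability tending to one as $h\to0$, the next rest precedes the next cluster. Step 1 supplies uniform integrability, and hence
\[
\E(Z\mid\text{an arrival by time }h)\to\theta\qquad\text{as }h\to0,
\]
uniformly in $s$. Fix $h$ so small that $\varsigma$ times this expectation is at least $|\theta|/2$. Then
\[
\varsigma\,\E Z\ge(1-\exp(-\nu h))\,|\theta|/2\ge2c_1,
\]
where $c_1>0$ does not depend on $s$.

\medskip\noindent{\it Step 3. System I.}
Fix $s$. At a rest of System I, start an ideal queue with the same future arrivals. Their distribution does not depend on the past. For any fixed number of visits, all activities are typical with probability $1-O(\eta)$. In that case the decision epochs of the two queues differ by $O(\eta^2)$ as long as their decisions agree. The ideal decision epochs belong to a finite deterministic set, and the arrival epochs have continuous distributions. Since the ideal excursion is finite, the two excursions coincide with probability tending to one as $\eta\to0$, uniformly in the past.

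By Step 1, $\varsigma\E(Z\mid\text{past})\ge c_1$ for small $\eta$. Hence
\[
\E(\varsigma Z-c_2F\mid\text{past})\ge0
\]
for some $c_2>0$ independent of $s$ and $\eta$. Sum over the excursions. On the time scale $r$ there are $O(r)$ of them, so the martingale part of the sum vanishes under fluid scaling. By the geometric bound in Step 1, so do the contributions of incomplete excursions and of the period before the first rest. We obtain $\varsigma\bar Y_i'\ge c_2\bar F_i'$, and the lemma follows from (\ref{bounds}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $h$ as in Lemma \ref{sys1}, and write $G=\sum_kw_k\bar D_k'+\kappa\bar C'$. By (\ref{balance}) and Lemmas \ref{bursts}--\ref{sys1},
\begin{align*}
\varsigma(G-1)&\ge c\,(\bar C'-\bar D_i'/l_i)-K\eta&&\text{in System I},\\
|G-1|&\le K\eta&&\text{in System II}.
\end{align*}
Here $c>0$ is independent of $s$ and $\eta$. By (\ref{order}) we may decrease it so that $c<\min(\kappa,w_il_i)$. Then $G-\varsigma c(\bar C'-\bar D_i'/l_i)$ has positive coefficients. The corresponding number $\Lambda$ in Lemma \ref{criteria} is $s(1-\varsigma c(a-a_i))$, while for $G$ it is $s$.

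Recall that $a>a_i$. If $\varsigma=1$, take $s>1$ so close to 1 that $s(1-c(a-a_i))<1$. By Lemma \ref{criteria}, for small $\eta$, System I is stable and System II is transient. If $\varsigma=-1$, take $s<1$ so close to 1 that $s(1+c(a-a_i))>1$. Then, for small $\eta$, System I is transient and System II is stable.
\end{proof}

\section{The gap in the three-queue model: proof of Theorem \ref{t3}}\label{s6}

In this model $\alpha_2=2$ and $Y_1=Y_3=0$. A visit to queue 2 has defect 0 if it is empty, and defect $-(1-k/l_2)$ if it has $k\ge1$ services.

\medskip\noindent{\it Proof of (i).}
Take deterministic service and walking times, and Poisson arrivals to queues 1 and 3. Let the interarrival time of queue 2 be uniform on $(0,\eta^3)$ with probability $1-\eta$, and exponential otherwise, with the prescribed mean. By Lemma \ref{bursts}, the right side of the first equation in (\ref{balance}) is at least $1-K\eta$. For small $\eta$, Lemma \ref{criteria}(i) gives stability. \qed

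\medskip\noindent{\it Proof of (ii).}
Condition (\ref{new}) implies $\rho_j<1$. We show that, for all distributions, the weak fluid limits satisfy
\begin{equation}\label{indep}
\bar B_2'\le\lambda_2(1-\rho_j)+2\bar D_j'.
\end{equation}

Feed the arrivals of queue $j$, with their service times, into an initially empty auxiliary queue with its own server. Its workload never exceeds that of queue $j$. Let $I$ be the set of times at which it is idle. This set is independent of the arrivals to queue 2. For $1\le t_1<t_2$, the set $I\cap[rt_1,rt_2]$ has measure $(1-\rho_j)r(t_2-t_1)+o(r)$.

We use Stone's decomposition (Asmussen (2003), Section VI.1): the renewal measure $U$ of a spread-out distribution with mean $1/\lambda_2$ is the sum of a finite measure and a measure with a bounded density tending to $\lambda_2$. So, on $[0,rt_2]$, $U$ differs from $\lambda_2$ times Lebesgue measure by $o(r)$ in total variation. Let $n(A)$ count the renewals in a Borel subset $A$ of this interval. Uniformly in $A$,
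\begin{align*}
\E n(A)&=\lambda_2|A|+o(r),\\
\E n(A)^2&\le2\int_AU\big((A-x)\cap[0,\infty)\big)\,U(dx)=\lambda_2^2|A|^2+o(r^2).
\end{align*}
Condition on $I$, move the origin to the first arrival to queue 2, and apply Chebyshev's inequality. It follows that the arrivals to queue 2 during $I$ have fluid rate $\lambda_2(1-\rho_j)$.

It remains to count the arrivals outside $I$ that find queue 2 empty. Divide time into intervals at the ends of the visits to queue 2. Each interval contains at most one such arrival, and contains a complete visit to queue $j$. At a time outside $I$ queue $j$ is non-empty, so a service at $j$ is completed in the current interval or in the next one. Each completed service is counted at most twice in this way. This proves (\ref{indep}).

A visit with $1\le k<l_2$ services empties queue 2. Hence $\bar Y_2'\ge-(1-1/l_2)\bar B_2'$. Put $\gamma=\frac\delta2(1-1/l_2)$. From (\ref{balance}) and (\ref{indep}),
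\[
\sum_kw_k\bar D_k'+2\gamma\bar D_j'+\kappa\bar C'\ge1-\gamma\lambda_2(1-\rho_j).
\]
Under (\ref{new}), Lemma \ref{criteria}(i) applies. \qed

\medskip\noindent{\it Proof of (iii).}
Since $L<L^+$, we have $l_2\ge2$ and $a_2<a=a_1=a_3$. Take deterministic service and walking times, and Poisson arrivals to queues 1 and 3. Consider first the system in which these two queues have an infinite supply of customers. Start it at the beginning of a cycle that visits queue 2, with that queue empty.

The time between visits to queue 2 is $d=\zeta+l_1/\mu_1+l_3/\mu_3$ after a non-empty visit, and $d'=2d-\delta\in(d,2d)$ after an empty one. Write an interarrival time of queue 2 as $1/\mu_2+T$. Use a clock that stops during the services at queue 2, and let $x_n$ be the arrival time of customer $n\ge0$ minus $n/\mu_2$. The increments of $x_n$ are distributed as $T$. When its turn comes in a visit at clock time $v$, customer $n$ is present if and only if $x_n\le v$. Let $o_n\ge0$ be the clock time of its service minus $x_n$.

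Suppose first that $\E T\le d$. Let the interarrival time equal $1/\lambda_2$ with probability $1-\eta$, and be exponential with the same mean otherwise. Between two successive services there is no empty visit if $T\le d$, and there are at most $T^+/d$ in any case. Hence $\bar V_2'\ge\bar C'-O(\eta)$.

Suppose next that $\E T>d$. With probability $1-\eta$, let $T=d+d'J$, where $J$ is a non-negative integer random variable. Otherwise let $T-d$ be exponential, and call $T$ exceptional. Give both components the prescribed mean. Then $o_0<d'$, and by induction the following statements hold, with $T=x_{n+1}-x_n$.
\begin{itemize}
\item If $T>o_n$, customer $n+1$ opens a new visit, and $o_{n+1}<d'$.
\item If $T\le o_n$, then $o_n\ge d$, so customer $n$ opened its visit. Customer $n+1$ joins that visit, and $o_{n+1}=o_n-T<d'-d<d$.
\item If $o_n<d$ and $T$ is not exceptional, then $o_{n+1}=o_n$.
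\end{itemize}
So an exceptional $T$ occurs between any two customers that join a visit. Non-empty visits therefore have rate at least $\bar D_2'-O(\eta)$. Since this rate equals $2\bar V_2'-\bar C'$, we get $\bar V_2'\ge(\bar C'+\bar D_2')/2-O(\eta)$.

In both cases (\ref{time}) gives $1\ge\Gamma(\bar C',\bar D_2')-O(\eta)$, where
\[
\Gamma(x,y)=x\Big(\frac{l_1}{\mu_1}+\frac{l_3}{\mu_3}+\zeta^*\Big)+\frac y{\mu_2}+\delta\min\Big(x,\frac{x+y}2\Big).
\]
This function is continuous and increasing, and $\Gamma(a,\lambda_2)=L^+>1$. Choose $a'\in(a_2,a)$ with $\Gamma(a',\lambda_2)>1$. Almost everywhere, $\bar D_2'$ equals $\lambda_2$ or $l_2\bar C'$, so $\bar C'\ge a'$ would imply $\bar D_2'\ge\lambda_2$. For small $\eta$ this contradicts the bound on $\Gamma$. Hence $\limsup C(t)/t\le a'<a$ a.s.

For $j=1,3$, the number of arrivals to queue $j$ minus $l_jC(t)$ therefore tends to infinity a.s. Start the original system with $Q_1$ and $Q_3$ large enough. With positive probability these queues never empty, the two systems evolve together, and $|Q(t)|\to\infty$. So the system is unstable, and it is not positive Harris recurrent. \qed

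\medskip
We do not claim that (\ref{new}) is sharp. For $a_1\ne a_3$, the exact set of means for which every three-queue system is stable remains unknown.

\end{document}
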